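# The complexity of primal retrieval from tight convex relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex relaxation of a cardinality-constrained data-fitting problem is tight if all of its solutions solve the original problem. We ask whether tightness is enough to compute an approximately feasible model in polynomial time. For spectral atomic sets, this task is shown to be complete for the class of efficiently checkable search problems that can be solved with an oracle for exact semidefinite feasibility. Completeness holds at constant tolerance, even if the relaxation has a unique, rank-one, strictly complementary solution. It also holds for nuclear-norm matrix completion. A polynomial-time retrieval method would therefore solve simple stochastic games and derandomize symbolic determinant testing. For an explicit atomic set that adds countably many atoms to the spectral one, retrieval is NP-hard.

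**Keywords.** convex relaxation, low-rank optimization, primal retrieval, semidefinite feasibility, computational complexity

## 1. Introduction

Suppose that observations $b$ are to be explained by a model built from a few elements of a dictionary $\mathcal A$. Given a linear operator $M$ and the loss $f=\frac12\|\cdot\|_2^2$, the task is to

$$\text{find } X \quad\text{such that}\quad f(b-MX)\le\alpha \quad\text{and}\quad \operatorname{card}_{\mathcal A}(X)\le k. \tag{P}$$

Here $\operatorname{card}_{\mathcal A}(X)$ is the least number of atoms that have $X$ as a nonnegative combination. The usual convex surrogate is the gauge $\gamma_{\mathcal A}(X)$, which is the least total weight of such a combination [5]. For dictionaries of rank-one matrices, cardinality is rank and the gauge is the trace or the nuclear norm.

Much of the theory of convex relaxation aims to prove *tightness*: every solution of the relaxed problem solves (P). Because the relaxation can be solved to any accuracy in polynomial time, tightness is commonly read as a proof of tractability.

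Fan, Fang, and Friedlander [9] isolate the step that this reading requires, which they call *primal retrieval*. Assuming tightness, they convert approximate dual solutions into an *$\epsilon$-feasible* model, that is, one with

$$f(b-MX)\le\alpha+\epsilon \quad\text{and}\quad \operatorname{card}_{\mathcal A}(X)\le k.$$

This model need not be close to a solution of the relaxation. For spectral dictionaries, their iteration count is polynomial in $1/\epsilon$, with a constant that depends on a singular-value gap. They leave open the design of retrieval methods for dictionaries that are neither polyhedral nor spectral.

We ask whether any method can retrieve a model in polynomial time from tightness alone. For an explicitly listed finite dictionary the answer is yes, because the penalized relaxation is a convex quadratic program that can be solved exactly. We prove three results for infinite dictionaries.

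- Spectral retrieval is complete for the checkable search problems that are solvable with exact semidefinite programming. This holds with $k=1$, a constant $\epsilon$, uniqueness, and strict complementarity (Proposition 4 and Theorem 10).
- Matrix completion is complete for the same class, under the promise that every completion of minimum nuclear norm has rank at most $k$ (Theorem 12).
- There is an explicit dictionary, whose exposed atoms are found by eigenvector computations and rounding, for which retrieval is NP-hard (Theorem 13).

We do not prove that spectral retrieval is NP-hard. We prove that it is NP-hard if and only if exact semidefinite feasibility is.

### 1.1 Approach

The familiar ill-conditioned semidefinite programs do not by themselves make retrieval hard. They show that a nearly feasible point may be far from every solution, but retrieval accepts such a point if it has low rank. A hard instance must have two properties at once: all exact solutions of the relaxation have low rank, and all nearly feasible low-rank points reveal something that is hard to find.

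Our construction has three parts. The first compiles a computation, including its adaptive calls to an exact feasibility oracle, into one convex set. Every point of that set displays the output of the computation.

The second part adds measurements that check this output. They use the rank constraint and tolerate constant error. An $\epsilon$-feasible model may misrepresent the computation, but it must still contain a valid answer.

The third part makes the solution rank one. We write the matrix variable as a partial trace of a larger matrix, and give a doubly exponentially small reward for alignment with a fixed vector. The reward is too weak to disturb the computation, yet it forces the dual slack matrix to have corank one.

## 2. Related work

The retrieval problem and the tightness assumption are taken from Fan et al. [9]. Ding et al. [7] retrieve primal solutions of semidefinite programs under strict complementarity, and Garber [10] obtains linear convergence without that condition. These guarantees involve condition measures of the instance. Tightness itself has been established for many models, including sensor localization [23] and classes of quadratic programs [3].

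Low-rank completion is NP-hard when nothing is promised about the relaxation [18], and there is evidence of hardness even for incoherent matrices [12]. Retrieval is also easily seen to be NP-hard if only *some* solution of the relaxation is assumed to have low rank. These results do not cover tight instances.

Doubly exponential scales in semidefinite programming go back to Khachiyan; see [19, 20]. Their effect on error bounds is studied by Sturm [24] and Pataki [17], and their effect on sum-of-squares proofs by O'Donnell [15]. Etessami and Yannakakis [8] develop the distinction between nearly satisfying a system and being near one of its solutions.

The closest results are two reductions to *exact* semidefinite feasibility. Tarasov and Vyalyi [25] reduce the comparison of arithmetic circuits to it, and Bodirsky, Loho, and Skomra [2] reduce stochastic games to it. Our use of repeated squaring and duality follows these papers. Our theorems carry their hardness, whenever answers can be checked, to a problem with constant tolerance and a tight relaxation. We know of no earlier result of this kind.

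We also borrow purification from quantum information [26], Naimark's dilation, and Yamada's variance inequality [27]. The encoding of hard problems in the digits of large integers is due to Schönhage [22]; see also [1].

## 3. Preliminaries

All data are rational, and running times refer to the bit model. The two *spectral* dictionaries are

$$\{vv^\top : \|v\|_2=1\}\qquad\text{and}\qquad\{uv^\top:\|u\|_2=\|v\|_2=1\}.$$

Their gauges are, respectively, the trace on the positive semidefinite cone $\mathbb S^n_+$ and the nuclear norm $\|\cdot\|_*$.

We also use a third dictionary $\mathcal A_{p,\ell}$. Split $p+2\ell$ coordinates into one block of size $p$ and $\ell$ pairs. The atoms are the matrices $vv^\top/\|v\|_2^2$, where $v\neq0$ is either

- any vector supported on the first block, or
- supported on one pair, where it equals $(0,1)$ or $(1,j)$ for an integer $j\ge0$.

This compact set generates a cone of block-diagonal matrices $\mathcal C_{p,\ell}=\mathbb S^p_+\times\mathcal K^\ell$, on which its gauge is the trace. For $\ell=0$ it is the symmetric spectral dictionary.

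The *semidefinite feasibility problem*, SDF, asks whether a rational linear system has a positive semidefinite solution. We need three known facts.

**Theorem 1** (Known results). *Let $L$ denote the bit length of the data.*

a) *(Ramana [20].) Every semidefinite program has an extended dual, which is a semidefinite program constructible in polynomial time. If the primal is feasible with finite value, the extended dual attains that value. Moreover, from any instance of SDF one can construct in polynomial time another that is feasible exactly when the first is not.*

b) *(Porkolab and Khachiyan [19].) A feasible instance of SDF has a solution with trace at most $2^{2^{\operatorname{poly}(L)}}$.*

c) *(Jeronimo, Perrucci, and Tsigaridas [13].) Let a compact set be defined by nonstrict inequalities in integer polynomials of degree at most four. If another such polynomial is positive on this set, then it is at least $2^{-2^{\operatorname{poly}(L)}}$ there.*

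**Definition 2** (SDF-solvable problems). A *search problem* consists of a set of admissible inputs and a polynomial-time test for valid answers, which have polynomial length. It is *SDF-solvable* if a polynomial-time algorithm with an oracle for SDF finds a valid answer for every admissible input. One search problem *reduces* to another if a polynomial-time map takes admissible inputs of the first to admissible inputs of the second, and a second such map converts every valid answer back.

A *triple system* $\Phi$ is a list of equations $s_i+s_j+s_l=1$, each with three distinct indices, in unknowns $s\in\{0,1\}^q$. By the Cook–Levin theorem and the standard reduction to one-in-three satisfiability [21], each input of a search problem yields a triple system. Valid answers and solutions of $\Phi$ can be converted into each other in polynomial time.

Our reductions may therefore start from a triple system $\Phi$, together with the description of a polynomial-time oracle computation whose output $s^*$ solves $\Phi$. The reduction does not run this computation and does not know $s^*$.

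## 4. Tight relaxations

We use the three standard relaxations of (P):

$$\text{minimize}\quad f(b-MX)+\lambda\gamma_{\mathcal A}(X), \tag{P$_1$}$$

$$\text{minimize}\quad f(b-MX)\quad\text{subject to}\quad\gamma_{\mathcal A}(X)\le\tau, \tag{P$_2$}$$

$$\text{minimize}\quad \gamma_{\mathcal A}(X)\quad\text{subject to}\quad f(b-MX)\le\alpha. \tag{P$_3$}$$

**Assumption 3** (Tightness). The chosen relaxation has a solution, and each of its solutions is feasible for (P).

The *retrieval problem* takes as input the data of (P), a relaxation that satisfies Assumption 3, a bound on the norm of its solutions, and a tolerance $\epsilon>0$. It asks for any rational $\epsilon$-feasible $X$.

**Proposition 4** (Upper bound). *For both spectral dictionaries, retrieval is SDF-solvable.*

Assumption 3 concerns a single vector $b$. For contrast, the next result shows that a uniform recovery guarantee, with one unit of rank to spare, supplies its own condition bound. Its proof uses the null-space argument of Oymak et al. [16].

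**Proposition 5** (Uniform tightness). *Suppose that every $n\times n$ matrix of rank at most $k+1$ is the unique minimizer of the nuclear norm among matrices with the same image under $M$. If $\operatorname{rank}X^*\le k$ and $MX=MX^*$, then*

$$\|X-X^*\|_*\le n\left(\|X\|_*-\|X^*\|_*\right).$$

*Hence retrieval with $b=MX^*$ and $\alpha=0$ takes polynomial time.*

## 5. Convex sets that compute

This section shows how a convex set can carry out an oracle computation. The oracle must have convex certificates for both of its answers.

**Definition 6** (Testable languages). A *test* is a homogeneous rational linear system in a variable $Y\in\mathcal C_{p,\ell}$. It *passes* if it has a nonzero solution. A language is *testable* if, from any string, one can construct in polynomial time two tests such that the first passes exactly when the string is in the language, and the second passes exactly when it is not.

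Several semidefinite blocks and nonnegative scalars can be merged into one semidefinite block by setting the remaining entries to zero. We do this without further comment.

**Example 7** (Doubly exponential constants). Let $\beta>0$ and $N\ge1$. The homogeneous constraints

$$z_0=\beta v,\qquad z_N=w,\qquad \begin{bmatrix}v&z_j\\ z_j&z_{j+1}\end{bmatrix}\succeq0\quad(0\le j<N)$$

are solvable exactly when $v\ge0$ and $w\ge\beta^{2^N}v$. A second copy, with $(v,w,\beta)$ replaced by $(w,v,1/\beta)$, gives the equation $w=\beta^{2^N}v$. All auxiliary variables vanish when $v=w=0$. ∎

**Proposition 8** (Two testable languages).

a) *SDF is testable with $\ell=0$.*

b) *Subset sum is testable with $\ell=1$.*

**Theorem 9** (Compilation). *Consider a polynomial-time computation whose oracle is a testable language. From its input one can construct in polynomial time a linear system $\mathcal L(Z)=c$ over $\mathcal C_{p,\ell}$, with coefficients in $\{0,\pm1,\pm2\}$, such that*

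a) *the system has a solution whose diagonal entries are at most $2$;*

b) *in every solution, the leading diagonal entries are the output bits of the computation.*

*If the tests have $\ell=0$, so does the system.*

Property (b) is exact. A point with a very small residual may display entirely different values.

## 6. Primal retrieval

We now turn Theorem 9 into lower bounds for retrieval. In all instances below, the entries of $M$ and $b$ and the norms of the solutions are polynomially bounded, and $\epsilon$ is an absolute constant. The results therefore apply also to methods whose running time is polynomial in $1/\epsilon$.

### 6.1 Retrieval for spectral atomic sets

The next theorem is our main result. The residual $y^*=b-MX^*$ that appears in it is, up to a positive factor, a dual solution of the relaxation.

**Theorem 10** (Completeness at rank one). *Every SDF-solvable search problem reduces to spectral retrieval with $k=1$ and $\alpha=\epsilon=10^{-4}$. With $\lambda=10^{-2}$ and a suitable $\tau$, the following hold for both spectral dictionaries and all three relaxations.*

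a) *The relaxation has a unique solution $X^*$. It has rank one and is feasible for (P).*

b) *The matrix $M^*y^*$ is positive definite, and its largest eigenvalue is simple.*

c) *The vector $y^*$ is within $2^{-2^N}$ of a positive multiple of the first coordinate vector $e_1$, and $M^*e_1=I$. Here $N$ may be any sufficiently large polynomial in the input length.*

By (b), the dual solution exposes exactly one atom. Strict complementarity holds, and the gap required in [9] is positive. By (c), the dual solution of (P$_1$) is known in advance to exponentially many digits. Yet the approximation $\lambda e_1$ exposes every symmetric atom.

Theorem 10 and Proposition 4 together show that spectral retrieval is complete for the SDF-solvable search problems.

**Corollary 11.** *Suppose that spectral retrieval has a deterministic polynomial-time algorithm, even one that works only on the instances of Theorem 10. Then*

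a) *simple stochastic games can be solved in polynomial time;*

b) *given integer matrices $A_1,\dots,A_m$, one can decide in deterministic polynomial time whether $\det(\sum_i x_iA_i)$ vanishes identically.*

*Unconditionally, spectral retrieval is NP-hard under Turing reductions if and only if SDF is.*

We know of no algorithm that achieves (a) or (b), and (b) would imply superpolynomial circuit lower bounds [14]. Bürgisser and Jindal [4] give conditional evidence that arithmetic-circuit comparison, and hence SDF, is NP-hard under randomized reductions.

### 6.2 Retrieval for matrix completion

The operator in Theorem 10 is designed for the reduction. The same complexity arises when $M$ only samples entries.

**Theorem 12** (Completeness of matrix completion). *There is an absolute constant $\epsilon>0$ such that every SDF-solvable search problem reduces to the following task. The input is an integer $k$ and a partial matrix $(B_{ij})_{(i,j)\in\Omega}$, all of whose minimum-nuclear-norm completions have rank at most $k$. The output is any matrix $X$ with*

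$$\operatorname{rank}X\le k\qquad\text{and}\qquad\tfrac12\textstyle\sum_{(i,j)\in\Omega}(X_{ij}-B_{ij})^2\le\epsilon.$$

The output is not required to be symmetric or to have bounded entries. In this theorem $k$ grows with the input, and we do not claim that the minimizer is unique. The consequences listed in Corollary 11 apply here as well.

### 6.3 Retrieval beyond spectral atomic sets

The dictionary $\mathcal A_{p,\ell}$ supports the same operations as a spectral one. An exposed atom is found from a leading eigenvector of each block. In a $2\times2$ block it suffices to compare $(1,0)$, $(0,1)$, and the two integer slopes next to that of the eigenvector. Every element of $\mathcal K$ is an explicit combination of three atoms (Appendix B).

**Theorem 13** (NP-hardness). *Retrieval for the dictionaries $\mathcal A_{p,\ell}$ is NP-hard, with $\alpha=0$, $\epsilon=1/200$, and either of the relaxations (P$_2$) and (P$_3$). On the hard instances, every solution of the relaxation has a semidefinite block of rank at most $k-3\ell$.*

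The last sentence shows that decomposing a solution into $k$ atoms is not the source of the difficulty. Unless $\mathrm P=\mathrm{NP}$, tightness and an efficient way to expose atoms do not suffice for polynomial-time retrieval over general dictionaries.

## 7. Conclusion

For spectral dictionaries, retrieval from a tight relaxation is exactly as hard as the checkable search problems that exact semidefinite programming can solve. After a countable enlargement of the dictionary, it is NP-hard. The condition measures in existing retrieval guarantees thus cannot be removed without the consequences in Corollary 11.

Our instances are extremely ill conditioned, and the results say nothing against retrieval on random data. It remains open whether Theorem 12 holds for constant rank, and whether Proposition 5 has an analogue for trace minimization over the semidefinite cone.

# Appendix

## A. Proofs of Propositions 4 and 5

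*Proof of Proposition 4.* For a rational matrix, $\epsilon$-feasibility can be checked in polynomial time. Each relaxation is a semidefinite program with rational data. By Theorem 1(a), its solution set is a projection of the set defined by primal feasibility, extended dual feasibility, and equality of the two objectives.

Add interval constraints on the entries of $X$, starting from the given norm bound. Bisect these intervals, using the oracle to keep the system feasible. This gives a rational matrix within $\delta$ of some solution $X^*$, in time polynomial in the input length and $\log(1/\delta)$.

By tightness, $\operatorname{card}_{\mathcal A}(X^*)\le k$. Compute an approximate singular-value or eigenvalue decomposition of the rational matrix, and keep at most $k$ leading positive terms. The result is a rational matrix of cardinality at most $k$ within $O(\delta)$ of $X^*$. It is $\epsilon$-feasible for some $\delta$ with $\log(1/\delta)$ polynomial in the input length. ∎

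*Proof of Proposition 5.* Let $H=X-X^*$ have singular values $\sigma_1\ge\dots\ge\sigma_n$. We may assume $H\ne0$, so that $k+1<n$. Put $h=\sum_{i\le k}\sigma_i$ and $t=\sum_{i>k}\sigma_i$.

The rank-$(k+1)$ truncation $H'$ of $H$ has the same measurements as $H'-H$. The hypothesis gives $h+\sigma_{k+1}<t-\sigma_{k+1}$, and so

$$t-h>2\sigma_{k+1}\ge 2t/n\ge\|H\|_*/n.$$

Mirsky's inequality gives $\|X\|_*\ge\sum_i|\sigma_i(X^*)-\sigma_i|\ge\|X^*\|_*+t-h$, which proves the bound.

The ellipsoid method [11], run in the affine space $MX=b$, finds a feasible $\delta$-optimal point in polynomial time. That point is within $n\delta$ of $X^*$, and we truncate it as above. ∎

## B. Proof of Proposition 8

a) Consider an instance $\mathcal L(Y)=c$, $Y\succeq0$. By Theorem 1(b), choose a polynomially bounded $N$ such that the instance, if feasible, has a solution of trace at most $2^{2^N}$. Use Example 7 to form the test

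$$Y\succeq0,\qquad \mathcal L(Y)=zc,\qquad z\ge2^{-2^N}\operatorname{tr}Y.$$

If $z=0$, all variables vanish. A nonzero solution thus has $z>0$ and gives the feasible point $Y/z$. Conversely, a feasible instance gives a solution with $z=1$. The second test is obtained by applying this construction to the complementary instance from Theorem 1(a).

b) Let $x\ge0$ have integer part $j$ and fractional part $\varphi$. Then

$$\begin{bmatrix}1&x\\x&x^2+\theta\end{bmatrix}\in\mathcal K\quad\Longleftrightarrow\quad\theta\ge\varphi(1-\varphi). \tag{1}$$

Indeed, the functional $Y_{22}-(2j+1)Y_{12}+j(j+1)Y_{11}$ is nonnegative on all atoms, and its value on this matrix is $\theta-\varphi(1-\varphi)$. Conversely, combine the outer products of $(1,j)$, $(1,j+1)$, and $(0,1)$ with weights $1-\varphi$, $\varphi$, and $\theta-\varphi(1-\varphi)$.

Now take a subset-sum instance with positive integers $a_1,\dots,a_n$ and target $t$. Put

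$$B=2^{n+3},\qquad P=\prod_i(1+B^{a_i})=\sum_jc_jB^j,\qquad Q=B^{t+1},$$

where $c_j$ counts the subsets with sum $j$. Since $\sum_jc_j=B/8$, the fractional part of $P/Q$ is

$$\varphi=\sum_{j\le t}c_jB^{j-t-1}\le\tfrac18.$$

If $c_t=0$, then $\varphi\le1/(8B)$. Otherwise $\varphi\ge1/B$. Two choices of $(x,\theta)$ in (1) distinguish these cases.

- For $x=P/Q$ and $\theta=1/(2B)$, membership holds exactly when $c_t=0$.
- For $x=P/Q+\frac12$ and $\theta=\frac14-1/(4B^2)$, membership means $\varphi\ge1/(2B)$, which holds exactly when $c_t>0$.

To express either membership as a test, take a variable $z\ge0$. By Example 7 and binary expansion of the exponent, multiplication of a nonnegative variable by $B^a$ takes polynomially many constraints. So we can define variables equal to $zQ^2$, $zPQ$, and $zP^2$. The matrix in (1), multiplied by $zQ^2$, is linear in these variables, with coefficients of polynomial length. Require it to lie in $\mathcal K$.

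If $z=0$, all variables vanish. A solution with $z>0$ exists exactly when the membership holds. ∎

## C. Proof of Theorem 9

Write the computation as a polynomial-size circuit of NAND gates and oracle gates. An oracle gate receives the binary digits of the two tests for its query, and outputs $1$ if the first test passes. Pad all tests to a common format by adding variables constrained to vanish, and trivial equations. Write each coefficient as a difference of two nonnegative $d$-bit integers.

Give every wire a variable in $[0,1]$, and fix the input wires. For a NAND gate with inputs $a,a'$ and output $s$, impose

$$s\ge1-a,\qquad s\ge1-a',\qquad s\le2-a-a'.$$

For Boolean inputs, these constraints determine the correct output.

For an oracle gate with output $s$, introduce cone variables $Y^1$ and $Y^0$, one for each test, with

$$\operatorname{tr}Y^1=s,\qquad\operatorname{tr}Y^0=1-s.$$

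Their entries lie in $[-1,1]$. The test equations contain products $ay$ of a wire $a$ and an entry $y$. Replace each product by a variable $\pi$ with the standard constraints

$$|\pi|\le a,\qquad|\pi-y|\le1-a.$$

For Boolean $a$, these are equivalent to $\pi=ay$. Each scaled sum $2^{-d}\sum_{j<d}2^j\pi_j$ is the last term of the recurrence $h_0=0$, $2h_{j+1}=h_j+\pi_j$, whose terms lie in $[-1,1]$. Every test equation now says that a signed sum of such terms is zero.

Suppose that the inputs of the gate are correct. The variable of the failing test must vanish, which forces the correct value of $s$. The passing test has a solution of trace one, so the constraints can be met. By induction along the circuit, the system is feasible and all wires are correct in every solution.

Finally, add slack variables and split each signed variable into two nonnegative parts. In the solution just described, all of these can be taken to be at most $2$. Merge the semidefinite blocks and scalars, placing the output wires first. ∎

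## D. Proofs of Theorem 10 and Corollary 11

*Proof of Theorem 10.* Apply Proposition 8(a) and Theorem 9 to the computation of $s^*$. We obtain a system $\mathcal L(Z_0)=c$ over $\mathbb S^{p_0}_+$, whose leading diagonal entries we call $s_1,\dots,s_q$. Append the equations of $\Phi$ to this system. This does not change its solutions. Put $T=2p_0+2q+4$.

Choose $\eta=2^{-2^N}$ such that

$$Z_0\succeq0,\quad\operatorname{tr}Z_0\le T,\quad\|\mathcal L(Z_0)-c\|_2\le\eta\quad\Longrightarrow\quad|s_i-s_i^*|<0.01\ \text{ for all } i. \tag{2}$$

To see that a polynomial $N$ suffices, write $Z_0=FF^\top$. The polynomial $\|\mathcal L(FF^\top)-c\|_2^2$ is positive on each compact set $\{\|F\|_F^2\le T,\ 10^4(s_i-s_i^*)^2\ge1\}$, and Theorem 1(c) applies. The resulting bound does not require knowing $s^*$.

**The instance.** Let $Z$ be a matrix of order $p$ with the following disjoint principal blocks:

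- the matrix $Z_0$;
- a matrix $U$ indexed by $0,\dots,N$;
- scalars $\zeta_1,\dots,\zeta_q$;
- one spare scalar.

The model $X$ has rows and columns indexed by $\{0\}\cup[q]\cup[p]^2$. In terms of the symmetric part of $X$, define

$$Z_{aa'}=\sum_{j\in[p]}X_{(a,j),(a',j)},\qquad V_{aj}=X_{0,(a,j)},\qquad\rho(X)=2\operatorname{tr}V-8\sum_{i\in[q]}X_{ii}.$$

Thus $Z$ is a partial trace of the last block of $X$, and $X\succeq0$ implies $Z\succeq0$. Put $C=8(p+8)T$. Then $|\rho(X)|\le C/8$ whenever $X\succeq0$ and $\operatorname{tr}X\le T$.

Each equation below gives one row of $M$ and one entry of $b$. All but the last refer to the symmetric part of $X$.

$$\begin{aligned}
&\operatorname{tr}X=T, &&\text{(3a)}\\
&X_{00}=1,\qquad\mathcal L(Z_0)=c, &&\text{(3b)}\\
&X_{0i}-s_i=0\qquad(i\in[q]), &&\text{(3c)}\\
&X_{ii}-s_i-\zeta_i=-\tfrac18\qquad(i\in[q]), &&\text{(3d)}\\
&U_{00}=1,\qquad U_{0,j+1}-U_{jj}=0\quad(1\le j<N),\qquad U_{NN}=0, &&\text{(3e)}\\
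&U_{01}+\rho(X)/C=\tfrac14, &&\text{(3f)}\\
&X_{0a}-X_{a0}=0\qquad(a\ne0). &&\text{(3g)}
\end{aligned}$$

The first row gives $M^*e_1=I$. The norm $\|M\|$ is polynomial in the input length and $N$, so we may assume $\eta<10^{-4}$ and $\|M\|\eta<\lambda/2$. Set $\tau=T-\lambda$.

**Step 1: the residual is small.** Fix $\mu\in[\lambda/2,2\lambda]$. Let $X$ solve (P$_1$) for the symmetric dictionary, with parameter $\mu$. Completing the square in (3a) shows that $X$ minimizes the norm of

$$r=b-\mu e_1-MX$$

over the semidefinite cone. The optimality conditions are $S:=-M^*r\succeq0$ and $SX=0$.

We construct a block-diagonal comparison point $X^\circ$. Its first block is $(1,s^*)(1,s^*)^\top$. Its last block is $Z^\circ\otimes I/p$, where $Z^\circ$ is block diagonal with

- $Z_0$ as in Theorem 9(a), and $\zeta_i=1/8$;
- $U=zz^\top$, where $z=(1,a,a^2,a^4,\dots,a^{2^{N-1}})$ and $a=\frac14-\rho(X^\circ)/C\in[\frac18,\frac38]$;
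- the spare entry chosen so that $\operatorname{tr}X^\circ=T-\mu$.

The value $\rho(X^\circ)$ depends only on the first block. The spare entry is positive by the choice of $T$. The only nonzero shifted residual of $X^\circ$ comes from $U_{NN}=a^{2^N}\le\eta$. Therefore $\|r\|_2\le\eta$.

In particular, $\operatorname{tr}X\le T$, and (2) shows that each $s_i$ is within $0.01$ of $0$ or $1$. Since $X_{ii}\ge X_{0i}^2/X_{00}$, rows (3b)–(3d) give

$$\zeta_i\ge0.1\qquad\text{and}\qquad 0<X_{00}/\zeta_i\le16. \tag{4}$$

**Step 2: the residual $r_f$ of row (3f) is positive.** First, $r\ne0$. Otherwise (3e) and $U\succeq0$ would give $U_{0N}=0$, then $U_{N-1,N-1}=0$, and eventually $U_{01}=0$. But (3f) would give $U_{01}\ge1/8$.

Let $X'$ be defined like $X^\circ$, but with $z=(1,0,\dots,0)$. Its shifted residual $r'$ vanishes except in row (3f), where $r_f'\ge1/8$. Optimality of $X$ gives $\langle r,M(X'-X)\rangle\le0$. Since $M(X'-X)=r-r'$, we obtain

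$$0<\|r\|_2^2\le r_fr_f'.$$

Hence $\nu:=r_f/C>0$.

**Step 3: the slack matrix has corank one.** The measurements depend on the last diagonal block of $X$ only through $Z$. Row (3f) is the only one of (3a)–(3f) that involves $V$, and the residuals of (3g) vanish. Consequently,

$$S=\begin{bmatrix}*&*&-\nu\operatorname{vec}(I)^\top\\ *&D&0\\-\nu\operatorname{vec}(I)&0&W\otimes I\end{bmatrix},$$

where $D$ is diagonal and $W\succeq0$.

Consider the last block row of $SX=0$. Its first column reads $WV=\nu X_{00}I$, so $W$ is positive definite. Its last block of columns then shows that the last diagonal block of $X$ is $\operatorname{vec}(V)\operatorname{vec}(V)^\top/X_{00}$. Taking the partial trace gives

$$Z=VV^\top/X_{00}=\nu^2X_{00}W^{-2}.$$

The row of $W$ that belongs to $\zeta_i$ has only its diagonal entry, which we call $w_i$. By (4),

$$w_i=\nu\sqrt{X_{00}/\zeta_i}\le4\nu.$$

Let $-\kappa$ be the shifted residual of (3a). Then $\kappa$ is the diagonal entry of $W$ at the spare index, so $\kappa>0$. If $d_i$ is the residual of (3d), then $w_i=\kappa+d_i$ and

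$$D_{ii}=\kappa-d_i+8\nu=2\kappa+8\nu-w_i>0.$$

Deleting the first row and column of $S$ thus leaves a positive definite matrix. Since $SX=0$ and $X\ne0$, the matrix $S$ has corank one and $X$ has rank one.

**Step 4: the other relaxations and the nuclear norm.** The residual $y=b-MX=\mu e_1+r$ satisfies

$$M^*y=\mu I-S,\qquad\|S\|_2\le\|M\|\eta<\mu.$$

So $M^*y$ is positive definite, with simple largest eigenvalue $\mu$, and $\langle M^*y,X\rangle=\mu\|X\|_*$. Thus $X$ also solves (P$_1$) for the nuclear norm.

For either dictionary, strict convexity of $f$ implies that all solutions have the same residual, and hence the same trace. All are multiples of the single atom exposed by $M^*y$. The solution is therefore unique. Call it $X(\mu)$.

The vector $MX(\mu)$ is the projection of $b-\mu e_1$ onto a fixed convex set, so it is continuous in $\mu$. Both $T-\operatorname{tr}X(\mu)$ and $\|b-MX(\mu)\|_2$ lie within $\eta$ of $\mu$. By the intermediate value theorem, there are $\mu_2,\mu_3\in[\lambda/2,2\lambda]$ with

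$$\operatorname{tr}X(\mu_2)=\tau\qquad\text{and}\qquad f(b-MX(\mu_3))=\lambda^2=\alpha.$$

For $i=2,3$, any solution of (P$_i$) has gauge and misfit no larger than those of $X(\mu_i)$. It therefore solves (P$_1$) with parameter $\mu_i$, and equals $X(\mu_i)$. The solutions $X(\lambda)$ and $X(\mu_2)$ have residual norm at most $\lambda+2\eta$, so their misfit is below $\alpha$. This proves (a)–(c).

**Step 5: decoding.** Let $X$ now be any matrix of rank at most one with misfit at most $\alpha+\epsilon$. Then $\|b-MX\|_2\le0.02$, so $X_{00}\ge0.98$. For each index $a$, the rank condition gives

$$X_{aa}=\frac{(X_{0a}+X_{a0})^2-(X_{0a}-X_{a0})^2}{4X_{00}}.$$

By (3g), any sum of diagonal entries of $X$ is at least $-0.001$. In particular, $s_i,\zeta_i\ge-0.001$. If $s_i\ge0$, rows (3c) and (3d) give

$$(s_i+0.02)^2/0.98\ \ge\ X_{ii}\ \ge\ s_i-0.146.$$

The outer inequality fails at $s_i=0.3$ and at $s_i=0.7$, and by convexity it fails between them. Every $s_i$ is thus below $0.3$ or above $0.7$.

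Each triple of $\Phi$ has its sum in $[0.98,1.02]$, so exactly one of its members exceeds $0.7$. Thresholding $s$ at $1/2$ solves $\Phi$. ∎

*Proof of Corollary 11.* a) It suffices to treat stopping games. The value vector of such a game has polynomial bit length and is the unique solution of the game's local equations [6],Dash so it is a checkable answer. Bisection and rational reconstruction compute it from threshold queries, and these queries reduce to SDF [2]. Now apply Theorem 10.

b) An integer point at which the determinant is nonzero is a checkable answer. If the matrices have order $n$, an identity-testing oracle finds such a point by fixing the variables one at a time in $\{0,\dots,n\}$. Identity testing reduces to arithmetic-circuit comparison [1], and hence to SDF [25]. Run the algorithm obtained from Theorem 10 for its polynomial time bound, and report a nonzero determinant exactly when it returns a valid point.

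If SDF is NP-hard, then finding satisfying assignments is SDF-solvable, and Theorem 10 applies. The converse follows from Proposition 4. ∎

## E. Proof of Theorem 12

We describe a partial symmetric matrix as a collection of vectors, called *nodes*, with some inner products prescribed. All squared norms will be prescribed. Positive semidefinite completions are then the Gram matrices of configurations that meet the prescriptions.

If some nodes have a fully prescribed Gram matrix, we can add a node that must equal a given linear combination of them. It suffices to prescribe its squared norm and its inner products with those nodes. We call it a *combination node*.

**Lemma 14.** *Let $v_1,\dots,v_t$ be nodes with Gram matrix $G$, and consider $m$ affine equations in $G$. One can add nodes and prescriptions so that a configuration of the old nodes extends to the new ones exactly when the equations hold. The number of new nodes is polynomial in $t$ and $m$, and depends on nothing else.*

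*Proof.* We first impose equations that each involve a single row of the Gram matrix $H$ of some nodes $u_i$. Take $\Lambda>\operatorname{tr}H$. Add nodes $e_i$ that are orthogonal to every $u_j$ and satisfy $\|e_i\|^2=\Lambda-\|u_i\|^2$. Add the combination nodes $g_i=u_i+e_i$, and prescribe them to be pairwise orthogonal. This is always possible, by taking the $e_i$ in a fresh orthogonal space with Gram matrix $\Lambda I-H$.

The $g_i$ have a fully prescribed Gram matrix, so $\sum_ja_jg_j$ is available as a combination node. Its inner product with $u_i$ is $\sum_ja_jH_{ij}$. Prescribing this entry imposes an arbitrary affine equation on row $i$.

For general equations, add orthonormal nodes $o_i$ that are orthogonal to every $v_j$. The combination nodes $u_i=v_i+o_i$ have Gram matrix $G+I$. For each equation $\sum_{ij}A_{ij}G_{ij}=\beta$, add a unit node $h$ and require

$$\langle u_i,h\rangle=\theta\sum_jA_{ij}G_{ij}\quad(i\in[t]),\qquad\sum_i\langle h,u_i\rangle=\theta\beta,$$

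where $\theta>0$. Each of these involves one row of the Gram matrix of the nodes $u_i$ and $h$, so the first construction applies. Together they imply the desired equation.

Conversely, suppose that the equation holds. Choose $\theta$, using only $A$ and the prescribed norms, so small that the numbers $c_i=\theta\sum_jA_{ij}G_{ij}$ satisfy $\sum_ic_i^2\le1$. Take $h$ to be $\sum_ic_io_i$ plus a fresh orthogonal component. ∎

*Proof of Theorem 12.* **A checker for $\Phi$.** Take orthonormal *anchors* $e_{i,a}$, where $i\in[q]$ and $a\in\mathbb Z_3$. For a solution $s$ of $\Phi$, put $\sigma_i=2s_i-1$ and define

$$n_{i,a}=\sigma_ie_{i,a}+e_{i,a+1}-e_{i,a+2},\qquad x_E=\sum_{i\in E}\sigma_ie_{i,0},\qquad g_E=\sum_{i\in E}e_{i,0},$$

where $E$ ranges over the triples. Prescribe all squared norms, and all inner products with anchors except those given by a $\sigma_i$. Also prescribe

$$\langle n_{i,a},n_{i,a'}\rangle=-1\ \ (a\ne a'),\qquad\langle n_{i,0},x_E\rangle=1\ \ (i\in E),\qquad\langle g_E,x_E\rangle=-1. \tag{5}$$

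None of the prescribed values depends on $s$. Let $G^*$ be the full Gram matrix for $s=s^*$. It has rank $3q$ and integer entries in $[-3,3]$.

Let the oracle computation output six bits for each entry of $G^*$, whose sum is that entry plus three. Theorem 9 gives a system $\mathcal L(Z)=c$ over a semidefinite cone, and an affine map $\Gamma$ such that $\Gamma(Z)=G^*$ for every solution.

**The instance.** Take $R$ copies of the checker, and prescribe all inner products between different copies to be zero. For each checker node, add the sum of its $R$ copies as a combination node. These sums have Gram matrix $\sum_lG^{(l)}$, where $G^{(l)}$ is the Gram matrix of copy $l$.

Represent $Z$ by unit nodes $v_a,v'_a$, through $Z_{aa'}=\langle v_a+v_a',v_{a'}+v_{a'}'\rangle$. Every such $Z$ is positive semidefinite, and every positive semidefinite $Z$ with diagonal at most $2$ arises. Use Lemma 14 to impose

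$$\mathcal L(Z)=c\qquad\text{and}\qquad\sum_lG^{(l)}=R\,\Gamma(Z).$$

The number $J$ of nodes outside the copies does not depend on $R$. Set $R=J+1$ and $k=3qR+J$.

**Tightness.** The instance has a positive semidefinite completion and a fully prescribed diagonal. Every square matrix satisfies $\|X\|_*\ge\operatorname{tr}X$, with equality exactly when it is symmetric positive semidefinite. The minimum-nuclear-norm completions are therefore the positive semidefinite ones.

In each of them, the positive semidefinite matrices $G^{(l)}$ sum to $RG^*$. Their ranges lie in the range of $G^*$, so each has rank at most $3q$. The whole completion has rank at most $3qR+J=k$.

**Decoding.** Let $X$ have rank at most $k$ and residual norm at most $\delta=\sqrt{2\epsilon}$. Its principal submatrix on the copies is within $\delta$, in operator norm, of the block-diagonal part of that submatrix. This part thus has at most $k<(3q+1)R$ singular values above $\delta$. Some copy must then have at most $3q$ singular values above $\delta$.

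Reset the prescribed entries of this copy to their exact values, and call the result $\widehat X$. It is within $2\delta$ of a matrix $Y$ of rank at most $3q$. The anchor block of $Y$ is within $2\delta$ of the identity, so it is invertible and its Schur complement vanishes.

For nodes $u$ and $v$, let $r_u$ and $c_v$ be the row and column of $\widehat X$ restricted to the anchors. The vanishing Schur complement gives

$$|\widehat X_{uv}-\langle r_u,c_v\rangle|=O(\delta)\,(1+\|r_u\|)(1+\|c_v\|). \tag{6}$$

All implied constants here and below are absolute.

Fix $i$. Write the unprescribed anchor coordinates of $n_{i,a}$, in its row and its column, as $\tan\phi_a$ and $\tan\psi_a$. Apply (6) to the first family in (5) and to $\|n_{i,a}\|^2=3$. This gives

$$\sin(\phi_a-\psi_{a'})=O(\delta)\quad(a\ne a'),\qquad\cos(\phi_a+\psi_a)=O(\delta).$$

The first relations connect all six angles, so they agree modulo $\pi$ up to $O(\delta)$. The second then gives $\tan\phi_0=\hat\sigma_i+O(\delta)$ for some $\hat\sigma_i\in\{\pm1\}$.

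Fix a triple $E$, and let $\xi_i$, for $i\in E$, be the unprescribed anchor coordinates in the column of $x_E$. The second family in (5) gives

$$|\hat\sigma_i\xi_i-1|=O(\delta)\Big(1+\max_{j\in E}|\xi_j|\Big).$$

For small $\delta$, the maximum is therefore bounded, and $\xi_i=\hat\sigma_i+O(\delta)$. The last family gives $\sum_{i\in E}\hat\sigma_i=-1+O(\delta)$. This sum is an integer, so it equals $-1$ once $\delta$ is a sufficiently small absolute constant.

To decode, read the signs of the entries $X_{n_{i,0},e_{i,0}}$ in each copy, and return a sign vector whose associated $0$–$1$ vector solves $\Phi$. ∎

## F. Proof of Theorem 13

Let $\Phi$ be a satisfiable triple system. A polynomial-time algorithm with a subset-sum oracle finds a solution $s^*$. Apply Proposition 8(b) and Theorem 9 to this algorithm. We obtain a system over $\mathcal C_{p_0,\ell}$ with output variables $s_1,\dots,s_q$. Append the equations of $\Phi$, and put

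$$R=p_0+3\ell+1,\qquad k=qR+p_0+3\ell.$$

Enlarge the semidefinite block by $2qR$ indices. Require, entry by entry, that the new principal submatrix equal

$$\Delta(s)=\operatorname{Diag}(s_1,1-s_1,\dots,s_q,1-s_q)\otimes I_R.$$

All of these equations together define $M$ and $b$.

The system has an exact solution with trace at most $\tau=2(p_0+2\ell)+qR$. Thus the solutions of (P$_2$), and those of (P$_3$) with $\alpha=0$, satisfy every equation exactly. They have $s=s^*$, so $qR$ of the new diagonal entries vanish. Their semidefinite block has rank at most $p_0+qR=k-3\ell$. Each remaining block needs at most three atoms, so both relaxations are tight.

Now let $X$ be $\epsilon$-feasible. It has rank at most $k$, and its residual has norm at most $0.1$. By Weyl's inequality, $\Delta(s)$ has at most $k<(q+1)R$ singular values above $0.1$.

Each index $i$ contributes at least $R$ such values, because $\max\{|s_i|,|1-s_i|\}\ge1/2$. No index can then contribute $2R$. Every $s_i$ is thus within $0.1$ of $0$ or $1$. After rounding, each equation of $\Phi$ has an integer error of size at most $0.4$, and so it holds exactly.

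Given an arbitrary triple system, construct this instance, run a polynomial-time retrieval algorithm for its allotted time, and check the rounded output. This decides satisfiability. ∎
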